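# Adversarial Training Learns Near-Optimal Representations for Any Distribution of Task Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2021) bounded the error of the linear representation learned by $\ell_2$-adversarial training when a constant fraction of the source tasks are much easier than the rest. We strengthen their theorem in two stages. First, in their sub-Gaussian model, we remove an error term that does not decay with the number of tasks. We also obtain a fast rate for the target risk, and allow rare easy tasks and far fewer samples per task than dimensions. Second, for Gaussian noise and uniformly oriented tasks, we determine the optimal representation error, up to one logarithmic factor, for each bounded distribution of task strengths, once there are enough tasks. Jointly training the network against an adversary attains this error with a radius chosen from the data. The rate can be polynomially smaller than the known minimax rate, which depends only on the smallest eigenvalue of the task covariance. In some settings the error of adversarial training decays polynomially while standard training is inconsistent.

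## 1 Introduction

A representation learned on data-rich source tasks can make a new task learnable from few examples. Experiments show that such representations often transfer better when the source model is trained against adversarial perturbations (Salman et al., 2020; Utrera et al., 2021).

Deng et al. (2021) studied this effect for $T$ classification tasks, with $n$ samples each, whose class means lie in the column space of an unknown $B\in\mathbb R^{p\times r}$. Suppose that a constant fraction of the tasks have signal strength at least $\alpha_T\to\infty$ and cover all directions evenly, and that the others have strength of order one. Their Theorem 1 states that, for $n\gtrsim r^2p\log T$, adversarial training achieves

$$\|\sin\Theta(\hat W,B)\|_F\lesssim \frac r{\alpha_T}\left(\sqrt{\frac1n}+\sqrt{\frac{p+\log n}{nT}}\right).\tag{1}$$

A separate line of work has identified the minimax rate in terms of the smallest eigenvalue $\lambda_r$ of the task covariance. In Frobenius norm it is

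$$\sqrt{\frac{pr}{nT\lambda_r}}+\sqrt{\frac{pr}{n^2T\lambda_r^2}}.\tag{2}$$

Neither result says how much can be gained from unequal task strengths. The bound (1) concerns two well-separated groups and requires each task to be learnable alone. The rate (2) is the same whether the signal is spread over all tasks or concentrated in a few.

Our **first contribution** improves (1) in its original model (Theorem 1). We remove the term $\sqrt{1/n}$, the requirement $n\gtrsim p$, the gap between the groups, and the requirement that easy tasks be common. The bound has no counterpart of the second term of (2).

Our **second and main contribution** is the optimal rate for each individual distribution of task strengths, under Gaussian noise and uniformly oriented tasks (Theorem 2 and Proposition 1). Up to a logarithm, it is

$$r\sqrt{\frac{p}{T\mathcal I}},\qquad \mathcal I=\mathbb E\big\|\mathbb E[\theta\mid\theta+g]\big\|^2,$$

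where $\theta$ is a task vector scaled by $\sqrt n$ and $g$ is standard Gaussian. Adversarial training attains it without knowing the distribution, and an estimator that knows the distribution cannot do better. Replacing the conditional expectation by the best linear predictor gives back (2).

Our **third contribution** is a separation from standard training, proved by a lower bound on its error (Proposition 2). The comparison in Deng et al. is between two upper bounds.

**Related Work.** Rates for shared linear representations were obtained by Tripuraneni et al. (2021) and Du et al. (2021). In the Gaussian mean model, (2) is due to Cai and Zhang (2018). Duchi et al. (2022) allow non-isotropic noise and give matching bounds for Gaussian task vectors. Niu et al. (2024) obtain the operator-norm form of (2) for well-conditioned regression tasks. Cai, Chakraborty and Kpotufe (2026) remove the condition number and treat classification. Wang et al. (2026) show that a suitable subset of sources suffices to attain the minimax rate. The lower bounds in these works hold for least favorable tasks, so they do not conflict with our faster rates.

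Our objective is a thresholded projection index. Related indices appear in sparse PCA (Journée et al., 2010) and projection pursuit (Eppert et al.), and the Gaussian version of our model is a case of non-Gaussian component analysis (Blanchard et al., 2006). Gains from sparsity in low-rank Gaussian models are known (Yang et al., 2016). The proof of Theorem 1 adapts the basic inequality of Bunea et al. (2012) and the sample splitting of Cai, Ma and Wu (2013).

The closest precedents for Theorem 2 are asymptotic. Posterior-mean denoising governs low-rank estimation when $r$ is fixed and $p/T$ converges (Miolane, 2017; Zhong et al., 2022). Jin et al. (2017) find consistency boundaries for rank-one models with sparse signals of a single magnitude. To our knowledge, matching finite-sample bounds for arbitrary strength distributions and growing $r$ are new, as is their attainment by adversarial training.

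## 2 Preliminaries and model setup

**Notation.** Let $\mathbb O_{p\times r}$ be the set of $p\times r$ matrices with orthonormal columns. For $W\in\mathbb O_{p\times r}$, write $P_W=WW^\top$ and $P_W^\perp=I_p-P_W$. We use the subspace metric
$$d(W,B)=\|\sin\Theta(W,B)\|_F=\|P_W^\perp B\|_F=\|P_B^\perp W\|_F.$$
For $v\ne0$, let $\bar v=v/\|v\|$. The letters $c,C,C_0,\dots$ and the symbol $\lesssim$ involve only universal constants. Throughout, $2r\le p$ and $0<\delta\le1/2$.

**Data generating processes.** Task $t\in[T+1]$ produces independent samples

$$x_i^{(t)}=y_i^{(t)}Ba_t+\eta_i^{(t)},\qquad y_i^{(t)}\in\{-1,1\},\quad B\in\mathbb O_{p\times r},\quad a_t\in\mathbb R^r.$$

The noise is independent of the label, and $\mathbb Ee^{\langle v,\eta_i^{(t)}\rangle}\le e^{\|v\|^2/2}$ for all $v$. Its law may be non-isotropic and may depend on $t$. Different tasks have independent data. Each source task $t\le T$ has $n$ samples, and any surplus is discarded. The target has $n_{T+1}$ samples and strength $\alpha=\|a_{T+1}\|>0$. Let $\hat\mu_t$ be the average of $y_i^{(t)}x_i^{(t)}$.

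**Loss functions.** We keep the loss $-y\langle Ww,x\rangle$ of Deng et al., with $W\in\mathbb O_{p\times r}$ and $\|w\|\le1$. The total adversarial source loss at radius $\varepsilon$ is

$$\sum_{t=1}^T\frac1n\sum_{i=1}^n\max_{\|\Delta\|\le\varepsilon}-y_i^{(t)}\langle Ww_t,x_i^{(t)}+\Delta\rangle=\sum_{t=1}^T\big(\varepsilon\|w_t\|-\langle Ww_t,\hat\mu_t\rangle\big).\tag{3}$$

**Problem setup.** After learning $W$ from the sources, we freeze it and let $\hat w$ minimize the ordinary empirical target loss. The excess risk is $\mathcal R(W)=\alpha-\langle W\hat w,Ba_{T+1}\rangle$.

## 3 Adversarial Training Attains the Optimal Rate

### 3.1 Representation learning algorithm

Deng et al. train a separate robust classifier for each task and take an SVD of the classifiers. We train the shared layer and the heads together.

> **Algorithm 1: Joint adversarial training**
>
> **Input:** source samples and $\varepsilon$.
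>
> Minimize (3) over $W,w_1,\dots,w_T$. Equivalently, compute
> $$\hat W_\varepsilon\in\operatorname*{argmax}_{W\in\mathbb O_{p\times r}}\sum_{t=1}^T\big(\|W^\top\hat\mu_t\|-\varepsilon\big)_+.$$
> Break ties by a fixed measurable rule, applied in an independent uniformly random orthonormal basis of $\mathbb R^p$.
>
> **Return** $\hat W_\varepsilon$.

Separate training compares $\varepsilon$ with $\|\hat\mu_t\|$, which contains noise from $p$ directions. Joint training compares it with $\|W^\top\hat\mu_t\|$, which contains noise from only $r$ directions.

The target risk is quadratic in the representation error.

**Lemma 1.** *If $W$ is independent of the target sample, then with probability at least $1-\delta$,*
$$\mathcal R(W)\le2\alpha\|\sin\Theta(W,B)\|_{op}^2+C\,\frac{r+\log(1/\delta)}{\alpha\,n_{T+1}}.$$

### 3.2 How adversarial training uses the easy tasks under sub-Gaussian noise

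Non-isotropic noise can bias the learned subspace. One round of alternating minimization on fresh samples removes this bias.

> **Algorithm 2: Adversarial training with refitting**
>
> **Input:** source samples, each split into three parts of size $\lfloor n/3\rfloor$, and $\varepsilon$.
>
> Step 1: Run Algorithm 1 on the first parts to obtain $W_0$.
>
> Step 2: On the second parts, minimize (3) over the heads with $W=W_0$. Choose $w_t=0$ in case of a tie.
>
> Step 3: On the third parts, minimize (3) over $W$ with these heads fixed.
>
> **Return** the minimizer $\tilde W$.

For arbitrary fixed $a_1,\dots,a_T$ and $\varepsilon>0$, define
$$k=\big|\{t\le T:\|a_t\|>\varepsilon/2\}\big|,\qquad \gamma=\lambda_{\min}\Big(\sum_{t\le T:\,\|a_t\|\ge2\varepsilon}\bar a_t\bar a_t^\top\Big),\qquad \ell=\log\frac{2T}\delta.$$

**Theorem 1.** *Suppose that $n\ge3$ and*
$$n\varepsilon^2\gamma\ge C_0\big(pr+k(r+\ell)\big)\tag{4}$$
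*for a sufficiently large $C_0$. With probability at least $1-\delta$,*
$$\|\sin\Theta(\tilde W,B)\|_{op}\lesssim\sqrt{\frac{p+\log(1/\delta)}{n\varepsilon^2\gamma}},\qquad \mathcal R(\tilde W)\lesssim\frac{r+\log(1/\delta)}{\alpha\,n_{T+1}}+\alpha\,\frac{p+\log(1/\delta)}{n\varepsilon^2\gamma}.$$
*If also $n\varepsilon^2\gamma\ge C_0k(p+\ell)$, Step 1 may be replaced by the task-wise adversarial algorithm of Deng et al. The whole procedure then runs in polynomial time.*

Assumptions 2 and 3 of Deng et al. divide the tasks into a set $S_1$ with $\|a_t\|=\Theta(1)$ and a set $S_2$ with $\|a_t\|=\Omega(\alpha_T)$, where $\lambda_{\min}(\sum_{S_2}\bar a_t\bar a_t^\top)\gtrsim T/r$. Take $\varepsilon=\frac12\min_{S_2}\|a_t\|$ and $\delta=n^{-100}$. Then $k\le T$ and $\gamma\gtrsim T/r$, which gives the following.

**Corollary 1.** *Under these assumptions, suppose that $n\ge3$ and $n\alpha_T^2\ge Cr(pr/T+r+\log(nT))$. With probability at least $1-n^{-100}$,*
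$$d(\tilde W,B)\lesssim\frac r{\alpha_T}\sqrt{\frac{p+\log n}{nT}},\qquad\mathcal R(\tilde W)\lesssim\frac{r+\log n}{\alpha\,n_{T+1}}+\frac{\alpha r(p+\log n)}{\alpha_T^2\,nT}.$$

**Remark 1.** The earlier condition $n\gtrsim r^2p\log T$ implies both the condition of Corollary 1 and the polynomial-time condition. The representation error now tends to zero as $T$ grows. The excess risk decays as $1/n_{T+1}+1/(nT)$, while the earlier bound involves the square roots of these terms. No relation between $n$ and $n_{T+1}$ is needed.

**Remark 2.** When the easy tasks are common and have comparable strengths, the spectral estimator of Duchi et al. (2022) also attains the representation rate of Corollary 1. The gain over (2) comes from rare easy tasks. If $k$ tasks have strength $2\varepsilon$ and the others have strength zero, then (2) exceeds our Frobenius bound, at constant confidence, by a factor of order $1+\sqrt{T/(n\varepsilon^2\gamma)}$. Condition (4) depends on $T$ only logarithmically.

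### 3.3 How adversarial training adapts to the distribution of task strengths

Theorem 1 requires the useful tasks to stand clearly above the noise once the representation is known. We now drop that requirement.

**Assumption 1 (Isotropic task environment).** The noise is $\mathcal N(0,I_p)$. The vectors $\theta_t=\sqrt n\,a_t$, $t\le T$, are i.i.d. from an orthogonally invariant law $\nu$ supported in a ball of radius $\Lambda\ge1$. Task vectors, labels and noise are independent, and the law of the labels does not depend on $B$.

Thus the strength $\|\theta_t\|$ may have any distribution on $[0,\Lambda]$, and this distribution may depend on $n,p,r,T$. For independent $\theta\sim\nu$ and $g\sim\mathcal N(0,I_r)$, set
$$\mathcal I=\mathbb E\big\|\mathbb E[\theta\mid\theta+g]\big\|^2,\qquad L=\log\frac{pT\Lambda}\delta,\qquad h=\frac1{4\sqrt{r+L}},\qquad\tau_{\max}=\Lambda+3\sqrt{r+L}.$$

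The radius can be chosen by a stability criterion that uses nothing about $\nu$ except the bound $\Lambda$.

> **Algorithm 3: Adversarial training with a data-driven radius**
>
> Step 1: Form two disjoint groups of $\lfloor T/2\rfloor$ source tasks.
>
> Step 2: For each $\varepsilon$ with $\sqrt n\,\varepsilon\in h\mathbb Z\cap[0,\tau_{\max}]$, run Algorithm 1 on each group to obtain $\hat W^1_\varepsilon$ and $\hat W^2_\varepsilon$.
>
> Step 3: Choose $\hat\varepsilon$ to minimize $d(\hat W_\varepsilon^1,\hat W_\varepsilon^2)$.
>
> **Return** $\hat W^1_{\hat\varepsilon}$.

**Theorem 2.** *Under Assumption 1, suppose that*
$$T\mathcal I\ge C_0L(r+L)(prL+\Lambda^2)\tag{5}$$
*for a sufficiently large $C_0$.*

*(a) There is a deterministic closed interval of length $h$ in $[0,\tau_{\max}]$, not depending on $B$, with the following property. For each $\varepsilon$ with $\sqrt n\,\varepsilon$ in this interval, with probability at least $1-\delta$,*
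$$\|\sin\Theta(\hat W_\varepsilon,B)\|_F\lesssim L\cdot r\sqrt{\frac p{T\mathcal I}}.$$

*(b) If also $p\ge C_0(r+L)$, the output of Algorithm 3 satisfies the same bound with probability at least $1-3\delta$.*

The matching lower bound holds for each $\nu$ separately.

**Proposition 1.** *Under Assumption 1, every estimator $\hat W$ based on the source samples, even one that knows $\nu$, satisfies*
$$\sup_{B\in\mathbb O_{p\times r}}\mathbb P\left(\|\sin\Theta(\hat W,B)\|_F\ge c\min\Big\{1,\ r\sqrt{\frac p{T\mathcal I}}\Big\}\right)\ge\frac14.$$

**Remark 3.** By Proposition 1, small error requires $T\mathcal I\gtrsim pr^2$. So the first term of (5) is necessary up to logarithms. The second term prevents about $r$ tasks from carrying all the information, and it is absorbed by the first when $\Lambda^2\le pr$. Some such condition is needed, since fewer than $r$ tasks cannot determine $B$, however strong they are.

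**Remark 4.** The log-likelihood of $W$ is $\sum_t\phi(\sqrt n\|W^\top\hat\mu_t\|)$ up to a constant, for an even convex function $\phi$ determined by $\nu$ (Appendix C). For $\rho\ge0$,
$$\phi(\rho)=\phi(0)+\int_0^\infty(\rho-\tau)_+\,\phi''(\tau)\,d\tau.$$
Hence maximum likelihood is exactly adversarial training with a nonnegative mixture of radii. Theorem 2 shows that a single radius loses at most a logarithmic factor.

**Comparison with the minimax rate.** Let $\lambda_r=\mathbb E\|a_t\|^2/r$. By Cauchy–Schwarz,
$$\mathcal I\ge\frac{(\mathbb E\langle\theta,\theta+g\rangle)^2}{\mathbb E\|\theta+g\|^2}=\frac{r(n\lambda_r)^2}{1+n\lambda_r}.$$
Substituting the right side for $\mathcal I$ in $r\sqrt{p/(T\mathcal I)}$ gives (2), up to a constant. The bound of Theorem 2 therefore never exceeds (2) by more than a factor of order $L$. The next section shows that it can be smaller by a power of $T$.

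## 4 Rare Informative Tasks and Standard Training

Fix $r$, exponents $\beta,\omega\in(0,1)$, and $\kappa>0$. Under Assumption 1, let $T\to\infty$ with

$$p=\lceil T^\omega\rceil,\qquad \|\theta_t\|=\begin{cases}\sqrt{2\kappa\log T}&\text{with probability }T^{-\beta},\\0&\text{otherwise.}\end{cases}\tag{6}$$

Define
$$\chi=\begin{cases}2\beta-2\kappa,&\kappa\le\beta/3,\\(\beta+\kappa)^2/(4\kappa),&\beta/3<\kappa<\beta,\\\beta,&\kappa\ge\beta.\end{cases}$$

**Corollary 2.** *In model (6), $\mathcal I=T^{-\chi+o(1)}$. If $\omega<1-\chi$, then Algorithm 3 with $\delta=1/T$ has error at most $T^{-(1-\chi-\omega)/2+o(1)}$ with probability tending to one. No estimator achieves a better exponent uniformly in $B$. If $\omega>1-\chi$, no estimator is uniformly consistent.*

These three regimes are familiar from the selection of rare and weak features (Donoho and Jin, 2009; Jin et al., 2017). In this model, (2) equals $T^{-(1-2\beta-\omega)/2+o(1)}$, and $\chi<2\beta$ always. Standard training does fail beyond the boundary suggested by (2).

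**Proposition 2.** *In model (6), let $r=1$ and $\omega>1-2\beta$. Let $\hat w$ maximize, over unit vectors, any one of*
$$\text{(i) }\sum_t|w^\top\hat\mu_t|,\qquad\text{(ii) }\sum_t(w^\top\hat\mu_t)^2,\qquad\text{(iii) }\sum_t\frac{(w^\top\hat\mu_t)^2}{\|\hat\mu_t\|^2}.$$
*For every $B$ and all large $T$, $\mathbb P(d(\hat w,B)\ge c)\ge0.9$.*

**Adversarial training versus standard training.** Objective (i) is Algorithm 1 with $\varepsilon=0$, objective (ii) is the SVD of the task means, and objective (iii) is the standard training algorithm of Deng et al. When $1-2\beta<\omega<1-\chi$, all three are inconsistent, while adversarial training attains the optimal exponent. For example, with $\beta=\kappa=1/2$ and $\omega=1/4$, its error is at most $T^{-1/8+o(1)}$.

## 5 Discussion

In an isotropic task environment, the best attainable representation error is governed by $\mathcal I$, which the task covariance does not determine. Tuning one adversarial radius recovers almost all of this information.

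**Limitations.** Algorithm 1 requires a global optimum of a nonconvex problem, and we give a polynomial-time method only under the last condition of Theorem 1. Theorem 2 uses Gaussian noise and uniformly oriented tasks, and it leaves a gap of one logarithmic factor. We do not treat $\ell_\infty$ attacks, pseudo-labeling or nonlinear networks.

# Appendix

**Outline.** Sections A–C prove the upper bounds. Section D proves Proposition 1, and Sections E and F prove the results of Section 4.

We rescale by the square root of the sample size, which is $\lfloor n/3\rfloor$ in Section B and $n$ elsewhere:
$$Y_t=\sqrt n\,\hat\mu_t=B\theta_t+Z_t,\qquad\tau=\sqrt n\,\varepsilon,\qquad G(W)=\sum_t(\|W^\top Y_t\|-\tau)_+.$$
The columns $Z_t$ of $Z$ are independent and 1-sub-Gaussian. Hence $\langle\Delta,Z\rangle$ is 1-sub-Gaussian for any fixed $\Delta$ with $\|\Delta\|_F=1$. We use the inequality $\|\bar u-\bar v\|\le2\|u-v\|/\max(\|u\|,\|v\|)$ and four standard facts.

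- **(F1)** If $E$ is an $a\times b$ random matrix and $u^\top Ev$ is 1-sub-Gaussian for all unit $u,v$, then $\|E\|_{op}\lesssim\sqrt{a+b+z}$ with probability at least $1-e^{-z}$ (the net argument of Vershynin, 2018, §4.4).
- **(F2)** If $v_1,\dots,v_N$ are i.i.d. standard Gaussian in $\mathbb R^m$, or uniform on $\sqrt m\,\mathbb S^{m-1}$, then $\|\sum_iv_iv_i^\top-NI_m\|_{op}\lesssim\sqrt{N(m+z)}+m+z$ with probability at least $1-2e^{-z}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** The set of $a\times b$ matrices of rank at most $m$ and unit Frobenius norm contains a $1/4$-net of size at most $36^{m(a+b+1)}$ (Candès and Plan, 2011, Lemma 3.1).
- **(F4)** A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ (Janson, 1997, Theorem 5.10).

## A Proof of Lemma 1

Let $\mu=Ba_{T+1}$ and $v=P_W\hat\mu_{T+1}$. If $v\ne0$, then $W\hat w=\bar v$, so
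$$\mathcal R(W)=\frac\alpha2\|\bar v-\bar\mu\|^2\le\frac2\alpha\|v-\mu\|^2=\frac2\alpha\Big(\|P_W^\perp\mu\|^2+\|W^\top(\hat\mu_{T+1}-\mu)\|^2\Big).$$
If $v=0$, the same bound holds because $\mathcal R(W)\le2\alpha$. Apply (F1) to the last term. ∎

## B Proof of Theorem 1

Let $A_-=\{t:\|\theta_t\|\ge2\tau\}$ and $A_+=\{t:\|\theta_t\|>\tau/2\}$. Condition (4) gives $\gamma>0$, and hence $k\ge r$. Since $\gamma\le k$, it also makes $\tau^2$ a large multiple of $r+\ell$. We take each event below to have probability at least $1-\delta/5$.

**Step 1: $d(W_0,B)\le1/4$.** Let $\hat A=\{t:\|W_0^\top Y_t\|>\tau\}$. Define $\hat\beta_t=P_{W_0}Y_t/\|P_{W_0}Y_t\|$ on $\hat A$, and $\beta_t=B\bar\theta_t$ on $A_-\cup(A_+\cap\hat A)$. Set both to zero elsewhere, and let $\Delta$ have columns $\Delta_t=\hat\beta_t-\beta_t$. By optimality,
$$\sum_t\big(\langle\hat\beta_t,Y_t\rangle-\tau\|\hat\beta_t\|\big)=G(W_0)\ge G(B)\ge\sum_t\big(\langle\beta_t,Y_t\rangle-\tau\|\beta_t\|\big).$$
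Thus $\sum_te_t\le\langle\Delta,Z\rangle$, where $e_t=-\langle\Delta_t,B\theta_t\rangle+\tau(\|\hat\beta_t\|-\|\beta_t\|)$. There are three nontrivial cases.

- If both vectors are nonzero, then $t\in A_+$ and $e_t=\|\theta_t\|\|\Delta_t\|^2/2$.
- If only $\beta_t$ is nonzero, then $t\in A_-$ and $e_t=\|\theta_t\|-\tau\ge\tau$.
- If only $\hat\beta_t$ is nonzero, then $t\notin A_+$ and $e_t\ge\tau/2$.

In every case $e_t\ge\tau\|\Delta_t\|^2/4$.

The matrix $\Delta$ has rank at most $2r$. Its nonzero columns outside $A_+$ have norm one, so it has $s\le k+\|\Delta\|_F^2$ nonzero columns.

Fix a set of $s$ columns. A difference of two matrices of rank at most $2r$ is a sum of two Frobenius-orthogonal matrices of rank at most $2r$. Therefore the supremum of $\langle\cdot,Z\rangle$ over unit-norm matrices of rank at most $2r$ on these columns is at most twice its maximum over the net in (F3). A union bound over the nets, the at most $T^s$ column sets, and $1\le s\le T$ gives
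$$\langle\Delta,Z\rangle\lesssim\|\Delta\|_F\sqrt{pr+s(r+\ell)}.$$
Consequently,
$$\tau^2\|\Delta\|_F^2\lesssim pr+k(r+\ell)+\|\Delta\|_F^2(r+\ell),$$
and the last term can be absorbed on the left. For $t\in A_-$ we have $\|\Delta_t\|\ge\|P_{W_0}^\perp B\bar\theta_t\|$. Summing gives $\gamma\,d(W_0,B)^2\le\|\Delta\|_F^2$, and (4) proves the claim.

For the task-wise algorithm, $\hat\beta_t=\bar Y_t$ on $\hat A=\{t:\|Y_t\|>\tau\}$ and is zero elsewhere. The matrix $W_0$ consists of the top $r$ left singular vectors of $[\hat\beta_t]$. The additional condition and (F1) give $\max_t\|Z_t\|\le C\sqrt{p+\ell}<\tau/2$, so $A_-\subseteq\hat A\subseteq A_+$. Define $\beta_t$ and $\Delta$ as before. Then $\|\Delta\|_F^2\lesssim k(p+\ell)/\tau^2$. Since the SVD gives a best rank-$r$ approximation,
$$\sqrt\gamma\,d(W_0,B)\le\|P_{W_0}^\perp[\beta_t]\|_F\le\|\Delta\|_F+\|P_{W_0}^\perp[\hat\beta_t]\|_F\le2\|\Delta\|_F,$$
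and the claim follows again.

**Step 2: the heads.** Condition on $W_0$. The singular values of $F=W_0^\top B$ lie in $[0.96,1]$. For the second sample, write $U_t=W_0^\top Y_t'=F\theta_t+\zeta_t$. The heads are $w_t=\bar U_t$ on $A=\{t:\|U_t\|>\tau\}$ and zero elsewhere. By (F1) and (4),
$$\max_t\|\zeta_t\|\le\tau/2,\qquad\|[\zeta_t]_{t\in A_+}\|_{op}\le\tau\sqrt\gamma/4.$$
In particular, $A_-\subseteq A\subseteq A_+$.

Let $\tilde U$ and $\tilde\zeta$ have columns $U_t/\|U_t\|^{1/2}$ and $\zeta_t/\|U_t\|^{1/2}$, for $t\in A$. Then $\|\tilde\zeta\|_{op}\le\sqrt{\tau\gamma}/4$. On $A_-$ we have $\|U_t\|\le1.25\|\theta_t\|$, so $\|\theta_t\|^2/\|U_t\|\ge1.6\tau$. Hence
$$\sigma_r(\tilde U-\tilde\zeta)\ge0.96\sqrt{1.6\,\tau\gamma}\ge\sqrt{\tau\gamma},\qquad\sigma_r(\tilde U)\ge\tfrac34\sqrt{\tau\gamma}.$$
So $H=[w_1,\dots,w_T]$ has rank $r$. Put $K=\sum_t\theta_tw_t^\top$. Since $FK=(\tilde U-\tilde\zeta)\tilde U^\top$, every $v\in\mathbb R^r$ satisfies
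$$\|Kv\|\ge\big(\sigma_r(\tilde U)-\|\tilde\zeta\|_{op}\big)\|\tilde U^\top v\|\ge\tfrac12\tau\sqrt\gamma\,\|H^\top v\|.\tag{7}$$

**Step 3: the refit.** The third sample gives the matrix $E=\sum_tY_t''w_t^\top=BK+Z''H^\top$, with $Z''$ independent of $H$. Apply (F1) to $Z''$ restricted to the row space of $H$. Together with (7), this yields, for all $v$,
$$\|Z''H^\top v\|\le\varrho\|Kv\|,\qquad\varrho=C\sqrt{\frac{p+\log(1/\delta)}{\tau^2\gamma}}\le\frac12.$$
Thus $E$ has rank $r$. The maximizer $\tilde W$ of $\langle W,E\rangle$ is its polar factor, which has the same column space. For $v\ne0$,
$$\frac{\|P_B^\perp Ev\|}{\|Ev\|}\le\frac\varrho{1-\varrho}\le2\varrho.$$
This proves the first bound, and Lemma 1 gives the second. ∎

## C Proof of Theorem 2

### C.1 A single task

Let $U=B^\top Y=\theta+g$ and $R=\|U\|$. The density of $U$ relative to $\mathcal N(0,I_r)$ is $e^{\Phi}$, where
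$$\Phi(u)=\log\int e^{\langle\theta,u\rangle-\|\theta\|^2/2}\,d\nu(\theta).$$
This function is smooth, convex and radial, and $\nabla\Phi(U)=\mathbb E[\theta\mid U]$ (Tweedie's formula). Write $\Phi(u)=\phi(\|u\|)$ and $\psi=\phi'$. Then $\psi(0)=0$, $\psi\le\Lambda$ and $\mathcal I=\mathbb E\psi(R)^2$. Condition (5) excludes $\nu=\delta_0$, so $\psi$ is strictly increasing.

Put $D=|R-\psi(R)|=\|\mathbb E[g\mid U]\|$. By Jensen's inequality,
$$\mathbb Ee^{D^2/4}\le\mathbb Ee^{\|g\|^2/4}=2^{r/2}.\tag{8}$$

Fix $W$ and write $d=d(W,B)$. After multiplying $W$ on the right by an orthogonal matrix, we may assume that $F=W^\top B$ is symmetric positive semidefinite. Let $S=(I_r-F^2)^{1/2}$, so that $\|S\|_F=d$. Conditionally on $U$, the vector $U'=W^\top Y$ is distributed as $FU+S\xi$, with $\xi\sim\mathcal N(0,I_r)$. Define
$$R'=\|U'\|,\qquad X=(R'-\tau)_+-(R-\tau)_+,\qquad V=\|S\bar U\|^2,$$
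and
$$Q=R'^2-R^2=-\|SU\|^2+2\langle SFU,\xi\rangle+\|S\xi\|^2.\tag{9}$$
Then $G(W)-G(B)=\sum_tX_t$ is a sum of independent copies of $X$.

The first lemma shows that the adversarial loss satisfies the central condition of van Erven et al. (2015), with parameter $\psi(\tau)$.

**Lemma 2.** *If $0\le\lambda\le\psi(\tau)$, then $\mathbb Ee^{\lambda X}\le1$.*

*Proof.* Let $\mathbb E_0$ denote expectation when $\theta=0$. Under this law $(U,U')$ is exchangeable, because its cross-covariance $F$ is symmetric. Exchanging the two vectors changes the sign of $X$. Therefore
$$\mathbb Ee^{\lambda X}-1=\mathbb E_0\big[e^{\phi(R)}(e^{\lambda X}-1)\big]=\mathbb E_0\Big[\mathbf 1_{X>0}\,(e^{\lambda X}-1)\big(e^{\phi(R)}-e^{\phi(R')-\lambda X}\big)\Big].$$
When $X>0$, we have $\phi(R')-\phi(R)\ge\int_{\max(R,\tau)}^{R'}\psi\ge\lambda X$. So the last expectation is nonpositive. ∎

**Lemma 3.** *Let $u=\min(d,1)/(24\sqrt r)$ and $c_0=1/1728$. Almost surely,*
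$$\mathbb P\big(|R'-R|\ge\min(R,u)\mid R\big)\ge c_0.$$

*Proof.* We may assume $d>0$. The direction $\bar U$ is uniform and independent of $R$. Hence $\mathbb EV=d^2/r$ and
$$\mathbb EV^2=\frac{d^4+2\operatorname{tr}S^4}{r(r+2)}\le\frac{3d^4}{r^2}.$$
By the Paley–Zygmund inequality, $V\ge d^2/(2r)$ with probability at least $1/12$. Fix such a $U$. From (9),
$$\mathbb E[Q^2\mid U]=(\|SU\|^2-d^2)^2+4\|SFU\|^2+2\operatorname{tr}S^4.$$

- If $\|S\|_{op}^2\le1/2$, the second term is at least $2\|SU\|^2\ge R^2d^2/r$.
- If $\|S\|_{op}^2>1/2$ and $R^2\le4r$, the third term is at least $1/2\ge R^2/(8r)$.
- If $\|S\|_{op}^2>1/2$ and $R^2>4r$, then $\|SU\|^2-d^2\ge d^2R^2/(4r)\ge R^2/(8r)$. So the first term is at least $R^2/(16r)$.

In all cases $\mathbb E[Q^2\mid U]\ge(6Ru)^2$. By (F4) and Paley–Zygmund, $|Q|\ge3Ru$ with conditional probability at least $1/144$. Finally, if $|R'-R|<R$, then $|Q|\le3R|R'-R|$. ∎

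**Lemma 4.** *Let $q(\rho)=\mathbb P(R>\rho)$. If $\rho>0$ and $q(\rho)\ge3/T$, then $q(\rho+2h)\ge q(\rho)/e$ and $\rho\le\Lambda+2\sqrt{r+L}$.*

*Proof.* The density $f$ of $R$ is proportional to $z^{r-1}e^{\phi(z)-z^2/2}$, so $-f'(z)\le|z-\psi(z)|f(z)$. Integrate over $(z,\infty)$, and apply Jensen's inequality conditionally on $R>z$, using (8):
$$f(z)\le\mathbb E[D\,\mathbf 1_{R>z}]\le2q(z)\sqrt{\log\big(2^{r/2}/q(z)\big)}.$$
Thus $-(\log q)'\le2\sqrt{r+L}=1/(2h)$ as long as $q\ge1/T$, which gives the first claim. The second follows from $R\le\Lambda+D$ and $\mathbb P(D>2\sqrt{r+L})\le1/T$. ∎

### C.2 Choice of scale and reduction to a net

Let $\lambda$ maximize the continuous function $z\mapsto z^2\,\mathbb P(\psi(R)\ge z)$ on $[0,\Lambda]$. Put $\pi=\mathbb P(\psi(R)\ge\lambda)$ and $N=T\pi$. Splitting the integral at $T^{-1/2}$ gives
$$\mathcal I=\int_0^\Lambda2z\,\mathbb P(\psi(R)\ge z)\,dz\le\frac1T+2L\pi\lambda^2.$$
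By (5) and $\lambda\le\Lambda$, it follows that
$$N\lambda^2\ge\frac{T\mathcal I}{4L}\ge\frac{C_0}4(r+L)(prL+\Lambda^2),\qquad N\ge\frac{C_0}4(r+L).\tag{10}$$

Let $\mathcal W\subset\mathbb O_{p\times r}$ be an $e^{-10L}$-net in Frobenius norm with $|\mathcal W|\le(3\sqrt r\,e^{10L})^{pr}$. With $M=15prL$, we have $|\mathcal W|e^{-M}\le\delta/8$.

By Markov's inequality, $\sum_t\|Y_t\|\le16e^L$ with probability at least $1-\delta/8$. On this event, the net point $W$ nearest to a maximizer of $G$ satisfies $G(W)\ge G(B)-16e^{-9L}$. Since $\lambda\le e^L$, this implies
$$\lambda\sum_tX_t\ge-1.\tag{11}$$
Passing to the net changes $d$ by at most $e^{-10L}\le(T\mathcal I)^{-1/2}$. In view of (10), part (a) follows if, with probability at least $1-\delta/2$, every $W\in\mathcal W$ satisfying (11) has
$$d^2\lesssim\frac{rM}{N\lambda^2}.\tag{12}$$
We distinguish two cases. The constant $C_0$ is chosen after all other constants.

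### C.3 Many active tasks: $N\ge8eM/c_0$

Let $\rho=\psi^{-1}(\lambda)$, so that $q(\rho)=\pi$. Take any $\tau\in[\rho,\rho+h]$. By Lemma 4, this interval lies in $[0,\tau_{\max}]$.

If $R>\rho+2h$, then $R>\tau+h$, so $|X|\ge\min(|R'-R|,h)$. Lemmas 3 and 4 therefore give
$$\mathbb P\big(|X|\ge\min(u,h)\big)\ge c_0\pi/e.$$
By the Chernoff bound, at least $c_0N/(2e)$ tasks satisfy $|X_t|\ge\min(u,h)$, except with probability $e^{-c_0N/(8e)}\le e^{-M}$.

Since $\lambda\le\psi(\tau)$, Lemma 2 gives
$$\mathbb E\big[e^{\lambda X/2}\cosh(\lambda X/2)\big]=\tfrac12\big(1+\mathbb Ee^{\lambda X}\big)\le1.$$
So, except with probability $e^{-M}$,
$$\frac\lambda2\sum_tX_t+\sum_t\log\cosh(\lambda X_t/2)\le M.$$

Both conclusions hold for all $W\in\mathcal W$ with probability at least $1-\delta/4$. Combined with (11), they give
$$\log\cosh\Big(\frac{\lambda\min(u,h)}2\Big)\le\frac{4eM}{c_0N}\le\frac12.$$
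We have $\log\cosh z\ge z^2/4$ whenever $\log\cosh z\le1/2$. Hence, using (10),
$$\min(u,h)^2\lesssim\frac M{N\lambda^2}\le\frac{60}{C_0(r+L)}.$$
For large $C_0$, this forces $u<h$ and $d<1$. Then $\min(u,h)=d/(24\sqrt r)$, and (12) follows.

### C.4 Few active tasks: $N<8eM/c_0$

Now (10) gives $\lambda^2\ge cC_0(r+L)$. Take any $\tau\in[\lambda/5,\lambda/4]$. This interval lies in $[0,\Lambda]$ and is longer than $h$.

By (8), $\mathbb P(D>\lambda/20)\le1/(2T)\le\pi/2$. Together with the maximality of $\lambda$, this gives
$$q(2\tau)\ge\pi/2,\qquad q(\tau/2)\le\mathbb P(\psi(R)\ge\lambda/20)+\pi/2\le401\pi.$$
The directions $\bar U_t$ are independent of the radii $R_t$. So the Chernoff bound, (F2) and (10) show that, with probability at least $1-\delta/4$,
$$|\{t:R_t>\tau/2\}|\le CN,\qquad\sum_{t:R_t>2\tau}\bar U_t\bar U_t^\top\succeq\frac N{8r}I_r.\tag{13}$$
Condition on $U_1,\dots,U_T$ satisfying (13).

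For a standard Gaussian scalar $z$ and $a<1/2$, we have $\mathbb Ee^{az^2+bz}=(1-2a)^{-1/2}e^{b^2/(2-4a)}$. Applying this to (9) in an eigenbasis of $S$ gives
$$\mathbb E[e^{sQ}\mid U]\le\exp\big(-s\|SU\|^2/2+2sd^2\big),\qquad0\le s\le1/8.$$
If $R>\tau/2$, take $s=\tau/(16R)$ and use $R'-R\le Q/(2R)$ to obtain
$$\mathbb E[e^{\tau(R'-R)/8}\mid U]\le\exp\big(d^2/4-\tau RV/32\big).$$

We now bound $m(U)=\mathbb E[e^{\tau X/8}\mid U]$ in three ranges.

- If $R>2\tau$, then $X=\max(R'-R,\tau-R)$. As $V\le1$, we get $m(U)\le2\exp(d^2/4-\tau^2V/16)$.
- If $\tau/2<R\le2\tau$, then $X\le(R'-R)_+$, so $m(U)\le2e^{d^2/4}$.
- If $R\le\tau/2$, then $X\le(\|\xi\|-\tau/2)_+$. Since $\tau\|\xi\|/8\le\tau^2/64+\|\xi\|^2/4$, we get $m(U)\le1+2^{r/2}e^{-3\tau^2/64}\le1+1/T$.

Multiplying these bounds and using (13),
$$\log\mathbb E\Big[e^{\frac\tau8\sum_tX_t}\,\Big|\,U_1,\dots,U_T\Big]\le1+CN(1+d^2)-\frac{\tau^2Nd^2}{128r}\le C'N-\frac{cN\lambda^2d^2}r.$$
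The last step uses that $\lambda^2/r$ is large. By Markov's inequality and a union bound, with conditional probability at least $1-\delta/8$, all $W\in\mathcal W$ satisfy
$$\frac\tau8\sum_tX_t\le M+C'N-\frac{cN\lambda^2d^2}r.$$
Under (11) the left side is at least $-1$, because $\tau/8\le\lambda$. Since $N\lesssim M$, we obtain (12). This proves part (a).

### C.5 The data-driven radius

After enlarging $C_0$, part (a) applies to both groups with the same interval. Replacing $T$ by $\lfloor T/2\rfloor$ only increases $h$ and decreases $\tau_{\max}$, so this interval contains a grid point. By the triangle inequality and the choice of $\hat\varepsilon$, with probability at least $1-2\delta$,
$$d(\hat W^1_{\hat\varepsilon},\hat W^2_{\hat\varepsilon})\lesssim Lr\sqrt{p/(T\mathcal I)}.$$

It remains to show that agreement implies accuracy. Fix a grid point, and let $\mathcal V_j$ be the column space of $P_B^\perp\hat W^j_\varepsilon$. These two subspaces are independent and have dimension at most $r$. Their laws are invariant under orthogonal maps of $\operatorname{col}(B)^\perp$, because the data law is invariant and the tie-breaking rule is equivariant in distribution.

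A uniform unit vector in $\mathbb R^{p-r}$ has inner product above $1/4$ with a fixed unit vector with probability at most $e^{-(p-r)/32}$. Take $1/4$-nets of the unit spheres of $\mathcal V_1$ and $\mathcal V_2$. Except with probability $9^{2r}e^{-(p-r)/32}$, all pairs of unit vectors from the two subspaces then have inner product at most $1/2$. The grid has at most $e^{CL}$ points and $p\ge C_0(r+L)$, so this holds at every grid point with probability at least $1-\delta$.

On this event, any $v\in\operatorname{col}(\hat W^1_\varepsilon)$ and $v'\in\operatorname{col}(\hat W^2_\varepsilon)$ satisfy
$$\|v-v'\|\ge\|P_B^\perp v-P_B^\perp v'\|\ge\tfrac{\sqrt3}2\|P_B^\perp v\|.$$
Apply this to each column of $\hat W_\varepsilon^1$ and its projection onto $\operatorname{col}(\hat W_\varepsilon^2)$. Summing the squares gives $d(\hat W_\varepsilon^1,B)\le\frac2{\sqrt3}d(\hat W_\varepsilon^1,\hat W_\varepsilon^2)$ at every grid point, including $\hat\varepsilon$. ∎

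## D Lower bound proof

We prove Proposition 1. Under Assumption 1, $(Y_1,\dots,Y_T)$ is sufficient for $B$. The law $\mathbb P_B$ of one $Y_t$ has density $e^{\Phi(B^\top y)}$ relative to $\mathcal N(0,I_p)$.

Use the notation of Section C.1, and put $\hat\theta=\nabla\Phi(U)=\mathbb E[\theta\mid U]$. Isotropy gives $\mathbb E\theta\hat\theta^\top=\mathbb E\hat\theta\hat\theta^\top=(\mathcal I/r)I_r$. Since $U'$ has the law of $F\theta+g$ and $\Phi$ is convex,
$$\mathrm{KL}(\mathbb P_B\|\mathbb P_W)=\mathbb E[\Phi(\theta+g)-\Phi(F\theta+g)]\le\mathbb E\langle\hat\theta,(I_r-F)\theta\rangle=\frac{\mathcal I}r\operatorname{tr}(I_r-F)\le\frac{\mathcal I}r\,d(W,B)^2.$$

Let $b^2=\min\{1,pr^2/(32T\mathcal I)\}$. By comparing volumes, the Frobenius ball of radius $b$ in $\mathbb R^{(p-r)\times r}$ contains $J\ge4^{(p-r)r}$ points at mutual distance at least $b/4$. For each such point $E$, set
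$$B_E=\begin{pmatrix}I_r\\E\end{pmatrix}(I_r+E^\top E)^{-1/2}.$$
For distinct points $E,E'$,
$$d(B_E,B_{E'})=\big\|(I+E'E'^\top)^{-1/2}(E-E')(I+E^\top E)^{-1/2}\big\|_F\in[b/8,\,2b].$$
The pairwise divergences for $T$ tasks are therefore at most $4T\mathcal Ib^2/r\le pr/8\le\frac14\log J$. By Fano's inequality, every rule for identifying $E$ has average error probability at least $\frac34-\frac{\log2}{\log J}\ge\frac14$. An estimate at distance less than $b/16$ from $B_E$ identifies $E$, which proves the claim. ∎

## E Proof of Corollary 2

Let $\Lambda=\sqrt{2\kappa\log T}$, and let $A(z)=\mathbb Ee^{zv_1}$ for $v$ uniform on $\mathbb S^{r-1}$. Then $0\le A'(z)\le A(z)\le e^z$ for $z\ge0$, and $A'(z)=e^{z-o(z)}$ as $z\to\infty$. From $\mathcal I=\mathbb E_0[\psi(R)^2e^{\phi(R)}]$, we get
$$\mathcal I=\mathbb E_0\frac{\big(\Lambda T^{-\beta-\kappa}A'(\Lambda R)\big)^2}{1-T^{-\beta}+T^{-\beta-\kappa}A(\Lambda R)}.$$

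Substitute $R=z\sqrt{2\log T}$. The integrand, including the density of $R$, is $T^{-H(z)+o(1)}$ locally uniformly in $z>0$, where
$$H(z)=\max\big\{\beta+(z-\sqrt\kappa)^2,\ \ 2\beta-2\kappa+(z-2\sqrt\kappa)^2\big\}.$$
It is also bounded everywhere by $(\log T)^{O(1)}z^{r-1}T^{-H(z)}$. Hence $\mathcal I=T^{-\min H+o(1)}$.

The two quadratics cross at $z_0=(\beta+\kappa)/(2\sqrt\kappa)$, and the second is the larger for $z<z_0$. The minimum of $H$ is thus attained at $2\sqrt\kappa$ if $\kappa\le\beta/3$, at $z_0$ if $\beta/3<\kappa<\beta$, and at $\sqrt\kappa$ if $\kappa\ge\beta$. In each case it equals $\chi$.

Finally, $L=O(\log T)$, so (5) holds for large $T$ when $\omega<1-\chi$. Theorem 2 and Proposition 1 give the remaining claims. ∎

## F Proof of Proposition 2

Write the objectives in terms of $Y_t$, and multiply (iii) by $p$. Condition on the task vectors. The number $k$ of nonzero tasks is $O_P(T^{1-\beta})$. Split each objective as $G_0+G_1$, where $G_0$ sums over the $T_0=T-k$ zero tasks.

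With probability tending to one, $\min_t\|Y_t\|^2\ge p/2$. Using $|z|\le1+z^2$ and (F1), in all three cases
$$0\le G_1\le O_P(k\log T+p)=o_P(\sqrt{pT})$$
uniformly in $w$, because $1-2\beta<\omega<1$. So $\hat w$ maximizes $G_0$ up to $o_P(\sqrt{pT})$. We show two facts.

- **(A)** $\mathbb E\sup_{\|w-B\|\le s}[G_0(w)-G_0(B)]\le Cs\sqrt{pT}$, where $w$ ranges over unit vectors.
- **(B)** $\max_wG_0(w)-G_0(B)\ge c\sqrt{pT}$ with probability tending to one.

Take $s$ to be a small constant. By Markov's inequality and the evenness of $G_0$, these facts imply that $\min_\pm\|\hat w\pm B\|>s$ with probability at least $0.9$ for large $T$. Then $d(\hat w,B)\ge s/\sqrt2$, as required.

**Objectives (ii) and (iii).** Here $G_0(w)=w^\top\Sigma w$. By (F2), $\|\Sigma-T_0I_p\|_{op}\le C\sqrt{pT}$, both in expectation and with probability tending to one. This gives (A).

The vector $v=P_B^\perp\Sigma B$ is a sum of $T_0$ independent spherically symmetric vectors in $B^\perp$. Their norms have second moment $(1+o(1))p$ and fourth moment $O(p^2)$. Thus $\|v\|^2$ has mean $(1+o(1))pT_0$ and variance $O(Tp^2+T^2p)$, so $\|v\|=(1+o_P(1))\sqrt{pT}$. For $w=B\cos\varphi+\bar v\sin\varphi$,
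$$G_0(w)-G_0(B)\ge\|v\|\sin2\varphi-2\|\Sigma-T_0I_p\|_{op}\sin^2\varphi.$$
A small constant $\varphi$ gives (B).

**Objective (i).** The mean of $G_0(w)$ does not depend on $w$. Let $\epsilon_t$ be independent random signs. Symmetrization and the contraction inequality bound the left side of (A) by $2s\,\mathbb E\|\sum_t\epsilon_tZ_t\|\le2s\sqrt{pT}$.

For (B), let $U_t=B^\top Z_t$ and $\sigma_t=\operatorname{sign}U_t$ over the zero tasks. Let $\Xi$ have columns $P_B^\perp Z_t$, and put $v=\Xi\sigma/\|\Xi\sigma\|$. Given the $U_t$, the vector $\Xi\sigma$ is independent of $\Xi(I-\sigma\sigma^\top/T_0)$. We may therefore write $\Xi^\top v=g'+b\sigma$, where $g'$ is standard Gaussian and independent of the $U_t$, and
$$b=\frac{\|\Xi\sigma\|-\sigma^\top g'}{T_0}=(1+o_P(1))\sqrt{p/T}.$$
By convexity of the absolute value,
$$G_0\Big(\frac{B+v}{\sqrt2}\Big)\ge\sum_t\frac{|U_t+g'_t|}{\sqrt2}+\frac b{\sqrt2}\sum_t\sigma_t\operatorname{sign}(U_t+g'_t).$$
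The first sum is $G_0(B)+O_P(\sqrt T)$. The terms of the second sum are i.i.d. with mean $1/2$. So the gain over $G_0(B)$ is at least $(1+o_P(1))\sqrt{pT/8}$, which proves (B). ∎
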